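\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\SPR}{\mathrm{SPR}}
\newcommand{\Phase}{\mathrm{Phase}}
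\newcommand{\Lift}{\mathrm{Lift}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Planning-Free Reward Function Updates with Near-Optimal Complexity in Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse Reinforcement Learning (IRL) by entropy-regularised reverse-KL distribution matching usually alternates between updating a reward and solving an RL problem. After $T$ such rounds with function-space reward updates, Diwan, Peters and Arenz (2026) bound the saddle point residual by $O(T^{-1/2})$ plus a constant that does not vanish. We give a modified update that removes the constant and converges linearly, and whose steps cost one or two products with the transition matrix or its transpose. On every finite MDP with a positive expert occupancy, it halves the bound on the residual every $O(\log(2|\cS|)/(1-\gamma))$ products, with no curvature, Lipschitz or boundedness assumption. The entire inverse problem therefore costs one run of value iteration, up to logarithmic factors. A bound on the optimal reward can replace the factor $\log(2|\cS|)$, and in this form the result extends to smooth $f$-divergences. Finally, we prove that deterministic methods need $\Omega(\log(1/\xi)/(1-\gamma))$ products to reach residual $\xi$, so the dependence on the horizon and the accuracy is optimal among them.
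\end{abstract}

\section{Introduction}
\label{sec:intro}
Inverse Reinforcement Learning (IRL) \citep{ng2000,ziebart2010} seeks a reward that explains an expert's behaviour. We study the formulation that trades the causal entropy of a policy against the reverse KL divergence from its occupancy $\rho_\pi$ to the expert's occupancy $\rho_E$, with weight $\beta$ on the divergence. A successful method for this problem is the function-space update \citep{arenz2016,diwan2026a}
\begin{equation}
\label{eq:functional}
r^{(i+1)}=(1-\epsilon)\,r^{(i)}+\epsilon\beta\log\bigl(\rho_E/\rho_{\pi^{(i)}}\bigr),
\end{equation}
where $\pi^{(i)}$ comes from policy optimisation on $r^{(i)}$. \citet[Theorem~6.6]{diwan2026b} analyse it as mirror descent and bound the saddle point residual (SPR) of the averaged iterates by
\begin{equation}
\label{eq:old}
\SPR_T\le c_0+O(T^{-1/2}).
\end{equation}
The constant $c_0>0$ depends on an assumed reward diameter, two Lipschitz constants and a lower bound on the Fisher information. They leave open how to reduce $c_0$ and how to treat other $f$-divergences.

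The index $T$ also hides a cost, since every round contains a policy optimisation and an occupancy computation. Let $H=1/(1-\gamma)$. Value iteration spends of order $H$ Bellman backups on one round. With a constant step size, \eqref{eq:functional} can need of order $H\log(1/\xi)$ rounds to reach accuracy $\xi$ (Proposition~\ref{prop:nested}). A sharper analysis of this nested scheme would thus still leave a cost quadratic in $H$. We avoid the nesting through the following observation:
\begin{quote}
\emph{Rewards can be parametrised by state potentials so that their optimal policies are explicit. An accurate potential can be kept within max-norm distance about $H$ of the iterate, and a search over a max-norm ball of that radius takes only about $H$ backups.}
\end{quote}

\paragraph{Original Contributions.}
We count \emph{sweeps}, meaning products with the transition matrix or its transpose. Our main result, Theorem~\ref{thm:main}, replaces \eqref{eq:old} by
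\[
\SPR_T\le 10\beta H\log^2(33H|\cS|)\;\exp\Bigl(-\Omega\Bigl(\frac{T-T_0}{H\log(2|\cS|)}\Bigr)\Bigr).
\]
Here $T$ is the \emph{total number of sweeps}, the hidden constant is absolute, and $T_0$ is $H$ times a logarithmic term. The paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:reward} gives an explicit reward update. For $R\ge H$, it contracts the dual error in $O(R)$ sweeps, up to the least error within max-norm distance $R$. The proof rests on a growth inequality that does not involve the smallest occupancy.
\item Section~\ref{sec:policy} converts dual accuracy into policy accuracy. It also gives a lifting step that keeps an accurate potential within distance $O(H\log(2|\cS|))$, however far away the exact optimum is.
\item Section~\ref{sec:convergence} states the main theorem, its extension to $f$-divergences and the lower bound.
\end{itemize}

\section{Background}
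\label{sec:background}
\paragraph{Notation.}
Functions of vectors and inequalities between vectors are entrywise. For $x\ge0$ and $y>0$, not necessarily normalised, let
\[
\KL(x\|y)=\sum_i\Bigl(x_i\log\frac{x_i}{y_i}-x_i+y_i\Bigr),\qquad
\Hel(x,y)=\sum_i(\sqrt{x_i}-\sqrt{y_i})^2 .
\]
The Bregman divergence of $\Phi$ is $D_\Phi(x,y)=\Phi(x)-\Phi(y)-\ip{\nabla\Phi(y)}{x-y}$.

\paragraph{Preliminaries.}
The MDP has $n=|\cS|$ states, a finite action set $\cA$, initial distribution $\mu_0$, transitions $P$ and discount $\gamma\in(0,1)$. For $V\in\R^\cS$, write $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$ and
\[
(BV)(s,a)=V(s)-\gamma(PV)(s,a),\qquad (CV)(s,a)=V(s)+\gamma(PV)(s,a).
\]
Let $b=(1-\gamma)\mu_0$. The \emph{flow residual} of $\rho\in\R^{\cS\times\cA}$ is $c(\rho)=B^\top\rho-b$. The normalised discounted occupancies $\rho_\pi$ of stationary policies form the polytope $\varrho=\{\rho\ge0:c(\rho)=0\}$.

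Any $\rho\ge0$ factors as $\rho(s,a)=d_\rho(s)\pi_\rho(a|s)$, and we abbreviate $d_\pi=d_{\rho_\pi}$. The negative causal entropy $h(\rho)=\ip{\rho}{\log\pi_\rho}$ is convex and continuous on $\rho\ge0$, with
\[
\nabla h(\rho)=\log\pi_\rho,\qquad
D_h(\rho,\rho')=\sum_s d_\rho(s)\,\KL\bigl(\pi_\rho(\cdot|s)\|\pi_{\rho'}(\cdot|s)\bigr).
\]
Throughout, $\rho_E\in\varrho$ and $\rho_{\min}=\min_{s,a}\rho_E(s,a)>0$. Positivity also holds in the exponential-family model of \citet{diwan2026b}.

\paragraph{IRL by Divergence Minimisation.}
For convex $f$, let $I_f(\rho)=\ip{\rho_E}{f(\rho/\rho_E)}$. For $\beta>0$, the objective and its dual are
\begin{align*}
\cJ(\rho)&=-h(\rho)-\beta I_f(\rho),\\
\cG(r)&=\max_{\rho\in\varrho}\bigl\{\ip r\rho-h(\rho)\bigr\}+\max_{\rho'\in\Delta_{\cS\times\cA}}\bigl\{-\ip r{\rho'}-\beta I_f(\rho')\bigr\},
\end{align*}
where $\Delta_{\cS\times\cA}$ is the probability simplex. The \emph{reverse-KL problem} is the case $f(x)=x\log x-x+1$. Its second maximum equals $\beta\log\ip{\rho_E}{e^{-r/\beta}}$. Taking $\rho'=\rho$ shows that $\cG(r)\ge\max_\varrho\cJ$. Hence
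\[
\SPR(r,\pi)=\cG(r)-\cJ(\rho_\pi)
\]
bounds the suboptimality of both $r$ and $\pi$.

\paragraph{Cost Model.}
A method is given $\cS,\cA,\mu_0,\gamma,\beta$ and $\rho_E$. One \emph{sweep} returns $PV$ or $P^\top\rho$ for a real vector of its choice. A step of value iteration is one sweep.

\section{Potential-Space Reward Function Updates}
\label{sec:reward}
\subsection{Assumptions}
To treat all divergences together, we work under the following condition. It holds with $\kappa=1$ for the reverse-KL problem, where it is no restriction.

\begin{assumption}[Divergence Curvature]
\label{ass:curv}
The function $f$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$. It satisfies $f(1)=f'(1)=0$ and $1\le xf''(x)\le\kappa$ for all $x>0$.
\end{assumption}

Put $\lambda=1/\beta$ and $F=\lambda h+I_f=-\cJ/\beta$. Comparing second derivatives gives
\begin{equation}
\label{eq:sandwich}
\lambda D_h(\rho,\rho')+\KL(\rho\|\rho')\le D_F(\rho,\rho')\le\lambda D_h(\rho,\rho')+\kappa\,\KL(\rho\|\rho').
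\end{equation}
Let $\rho[y]$ minimise $F(\rho)-\ip y\rho$ over $\rho\ge0$. This problem separates over states and does not involve $P$. For reverse KL, with $\tau=1+\lambda$, we have $\nabla F(\rho)=\tau\log\pi_\rho+\log d_\rho-\log\rho_E$. Solving $\nabla F(\rho)=y$ gives
\begin{equation}
\label{eq:closed}
\pi_{\rho[y]}(a|s)\propto\bigl(\rho_E(s,a)e^{y(s,a)}\bigr)^{1/\tau},\qquad
d_{\rho[y]}(s)=\Bigl(\sum_a\bigl(\rho_E(s,a)e^{y(s,a)}\bigr)^{1/\tau}\Bigr)^{\tau}.
\end{equation}

\subsection{Reward Update Analysis}
A \emph{potential} $W\in\R^\cS$ defines a target occupancy, a policy and a reward:
\[
\hat\rho_W=\rho[-BW],\qquad \pi_W=\pi_{\hat\rho_W},\qquad r_W=-\beta f'(\hat\rho_W/\rho_E).
\]
One sweep computes all three. The target need not lie in $\varrho$, and we write $\hat d_W$ for its state marginal. The dual function for the flow constraints is
\[
g(W)=\max_{\rho\ge0}\bigl\{-F(\rho)-\ip W{c(\rho)}\bigr\}.
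\]
Let $\rho^\star$ maximise $\cJ$ on $\varrho$, with marginal $d^\star$ and policy $\pi^\star$. We track the dual error and the duality gap,
\[
\cE(W)=g(W)+F(\rho^\star),\qquad \bar\cE(W)=g(W)+F(\rho_{\pi_W}).
\]
The next proposition collects standard facts about this parametrisation \citep[cf.][]{peters2010,garg2021}.

\begin{proposition}[Potentials]
\label{prop:potentials}
The vectors $\rho[y]$ and $\rho^\star$ are unique and positive, and $\nabla F(\rho[y])=y$. For all $W,Z\in\R^\cS$:
\begin{enumerate}
\item[(i)] $\min_{\rho\ge0}\{D_F(\rho,\hat\rho_W)+\ip Z{c(\rho)}\}=\cE(W)-\cE(W+Z)$.
\item[(ii)] $\cE(W)=D_F(\rho^\star,\hat\rho_W)$, and $\rho^\star=\hat\rho_{V^\star}$ for some potential $V^\star$.
\item[(iii)] $\pi_W$ is soft-optimal for $r_W$, and $\SPR(r_W,\pi_W)\le\beta\bar\cE(W)$.
\item[(iv)] $\cE(W)\le\bar\cE(W)\le\kappa\,\KL(d_{\pi_W}\|\hat d_W)$.
\end{enumerate}
\end{proposition}

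We measure changes of potential in the local norm $\norm v_\rho^2=\ip\rho{C(v^2)}$, which weights each state by its outflow plus its inflow. The dual error grows quadratically in this norm over long max-norm distances.

\begin{lemma}[Quadratic Growth]
\label{lem:growth}
If $R\ge\kappa H$ and $\norm{W-U}_\infty\le R$, then
\[
\norm{W-U}_{\hat\rho_W}^2\le132R^2\bigl(\cE(W)+\cE(U)\bigr).
\]
\end{lemma}

The targets $\hat\rho_W$ and $\hat\rho_U$ may differ by factors exponential in $R$, so comparing Hessians would not give this bound. The proof uses the flow equation of $\rho^\star$ instead. We now define the update.

\begin{definition}[Phase]
\label{def:phase}
Let $R$ be a positive integer and let $\cV\subseteq[-1,1]^\cS$ be a product of closed intervals containing $0$. Set $N=750R$, $A_t=50+t/R$ and $X_0=v_0=p_0=0$. For $t=1,\dots,N$, compute
\begin{align}
\rho_t&=\rho\Bigl[-BW-\tfrac1{A_t}\Bigl(B(X_{t-1}+v_{t-1})+\tfrac12C(v_{t-1}^2)\Bigr)\Bigr],\label{eq:rho-step}\\
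p_t&=p_{t-1}+c(\rho_t),\qquad
v_t=\mathrm{clip}_\cV\bigl(p_t/(C^\top\rho_t)\bigr),\qquad
X_t=X_{t-1}+v_t,\label{eq:v-step}
\end{align}
where $\mathrm{clip}_\cV$ is the entrywise projection onto $\cV$. Return $\Phase(W,R,\cV)=W+X_N/801$.
\end{definition}

Line \eqref{eq:rho-step} applies $P$ to the single vector $W+(X_{t-1}+v_{t-1}-v_{t-1}^2/2)/A_t$. Line \eqref{eq:v-step} needs only $P^\top\rho_t$. A phase thus costs $1500R$ sweeps. It is a momentum method: the velocity $v_t$ is the accumulated flow residual divided by the current flow through each state. The term $C(v_{t-1}^2)$ compensates for the change of this metric between steps. It comes from the area-convex regulariser of \citet{sherman2017} and \citet{jst2019}.

\begin{theorem}[Phase Contraction]
\label{thm:phase}
Let $R\ge\kappa H$ and $W^+=\Phase(W,R,\cV)$. Then $W^+\in W+R\cV$, and
\[
\cE(W^+)\le\tfrac14\cE(W)+2\cE(U)\qquad\text{for every }U\in W+R\cV .
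\]
\end{theorem}

\subsubsection{Connection to Function-Space Updates}
For reverse KL we have $\hat\rho_W=\rho_Ee^{-r_W/\beta}$. Up to normalisation, this is the target occupancy of \citet{diwan2026b}. Their update compares the target with the exact occupancy of an optimised policy, whereas ours uses only one-step flow residuals. The constant $c_0$ in \eqref{eq:old} arises from bounding the drift of their Fisher metric, and our compensation term cancels the analogous drift. Even with exact planning, \eqref{eq:functional} can need many rounds.

\begin{proposition}[Rounds of the Nested Scheme]
\label{prop:nested}
Let $\beta H\ge1+2\beta$. There are a three-state MDP and an initial reward with the following property. For every constant $\epsilon>0$, the soft-optimal policies $\pi^{(i)}$ of the rewards \eqref{eq:functional} either fail to converge to $\pi^\star$ or satisfy
\[
\cJ(\rho^\star)-\cJ(\rho_{\pi^{(i)}})\ge\frac\gamma{10}\Bigl(1-\frac{2(1+\beta)}{1+\beta H}\Bigr)^{2i}\qquad\text{for all }i\ge1.
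\]
\end{proposition}

For fixed $\beta$ and large $H$, this amounts to $\Omega(H\log(1/\xi))$ solved RL problems. Up to logarithmic factors, our method will use that many sweeps.

\section{Policy Recovery from Potential-Space Updates}
\label{sec:policy}
Two difficulties remain. A small dual error must yield a good policy, and Theorem~\ref{thm:phase} needs an accurate comparator $U$ near the iterate. Rarely visited states cause both, and one operation deals with both.

\subsection{Policy Analysis}
\begin{lemma}[Policy Accuracy]
\label{lem:policy}
For every potential $W$,
\[
\Hel(\rho^\star,\hat\rho_W)\le\cE(W),\quad
\Hel(\rho^\star,\rho_{\pi_W})\le H\cE(W),\quad
\Hel(d_{\pi_W},\hat d_W)\le2H\cE(W).
\]
If also $d_{\pi_W}\le M\hat d_W$ with $M\ge1$, then $\bar\cE(W)\le2\kappa H(2+\log M)\,\cE(W)$.
\end{lemma}

\subsection{Lifting the Target}
This subsection concerns the reverse-KL problem. For a positive vector $\nu\in\R^\cS$, define the soft Bellman operator
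\[
(\cT_\nu W)(s)=\tau\log\sum_a\exp\Bigl(\frac{\log\rho_E(s,a)+\gamma(PW)(s,a)}\tau\Bigr)-\log\nu(s).
\]
It is monotone and a $\gamma$-contraction in the max-norm. Let $V_\nu$ be its fixed point. By \eqref{eq:closed} and the contraction property,
\begin{equation}
\label{eq:bellman}
\cT_\nu W-W=\log(\hat d_W/\nu),\qquad W=V_{\hat d_W},\qquad
\norm{V_\nu-V_{\nu'}}_\infty\le H\norm{\log(\nu/\nu')}_\infty .
\end{equation}
For $\eta>0$ and an integer $j\ge1$, define
\[
\Lift(W,\eta,j)=\cT_\nu^{\,j}W,\qquad\text{where }\nu=\hat d_W+\eta/n .
\]
This costs $j$ sweeps, the first of which also gives $\nu$. It moves the target towards one with mass at least $\eta/n$ in every state. Our comparators are the lifted optima $U_\eta=V_{d^\star+\eta/n}$.

\begin{lemma}[Lifting]
\label{lem:lift}
Let $\nu=\hat d_W+\eta/n$.
\begin{enumerate}
\item[(i)] $\cE(\Lift(W,\eta,j))\le\cE(W)+\eta$ for every $j$, and $\cE(U_\eta)\le\eta$.
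\item[(ii)] If $\cE(W)\le16\eta$, then $\norm{V_\nu-U_\eta}_\infty\le H\log(33n)$.
\end{enumerate}
\end{lemma}

The radius in (ii) does not depend on $\eta$. Phases of one fixed length therefore suffice at every accuracy.

\section{Related Work}
\label{sec:related}
We compare with three lines of work before stating the rates.

\paragraph{Reward Updates with Policy Optimisation.}
\citet{arenz2016} introduce \eqref{eq:functional}, \citet{diwan2026a} combine it with trust-region policy optimisation, and \citet{diwan2026b} give \eqref{eq:old}, the closest result to ours. Convex objectives of the occupancy can also be optimised by reduction to RL \citep{zahavy2021} or by mirror descent under relative smoothness \citep{lu2018,kubo2026}. Relative smoothness gives linear rates for relatively strongly convex objectives, but each mirror step over $\varrho$ is itself a planning problem. \citet{zeng2022} and \citet{renard2024} analyse IRL methods without an inner solve, for parametrised rewards and with sublinear rates.

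\paragraph{Duals of the Flow Constraints.}
Optimising over potentials is the approach of relative entropy policy search (REPS) \citep{peters2010}. Related changes of variables remove the inner RL problem in ValueDICE \citep{kostrikov2020} and IQ-Learn \citep{garg2021}. \citet{pacchiano2021} apply accelerated gradient descent to the REPS dual. At fixed regularisation they obtain dual error $\tilde O(n^2H^2/T^2)$, assuming that every policy visits every state. \citet{li2022} prove exponential convergence of a primal-dual method for regularised planning with a fixed reward. We know of no earlier bound for distribution matching that is nearly linear in $H$ and logarithmic in both $n$ and $1/\xi$.

\paragraph{Area Convexity.}
\citet{sherman2017} accelerates box-constrained games using a quadratic term weighted by the opposing player. We use the form of this regulariser due to \citet{jst2019}. \citet{jt2023} show that a constant number of alternating steps per iteration suffices, and our telescoping argument is in the same spirit. \citet{jjst2022} obtain linear convergence when a quadratic penalty on the box player is part of the objective. For equality-constrained entropic transport, they shrink this penalty with $\xi$, and their first-order method takes of order $\xi^{-1/2}$ iterations. Lemmas~\ref{lem:growth} and~\ref{lem:lift} let us do without such a penalty. The extrapolation in \eqref{eq:rho-step} follows \citet{chambolle2011}, and restarting under a growth condition is a standard device.

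\section{Convergence Analysis}
\label{sec:convergence}
The complete method alternates phases and lifts. Set
\[
L=\log(33n),\quad R=\lceil2HL\rceil,\quad \eta_k=2^{-k}L/16,\quad
j_0=\lceil H\log\log(e/\rho_{\min})\rceil,\quad j_1=\lceil H\log(3R)\rceil .
\]
Let $\bar W$ be the constant potential $H\lambda\log|\cA|$, and let $\nu_0$ be the uniform distribution on $\cS$. Compute
\begin{equation}
\label{eq:algorithm}
\begin{aligned}
W_0&=\cT_{\nu_0}^{\,j_0}\bar W,\\
W_{k+1}&=\Lift\bigl(\Phase(W_k,R,[-1,1]^\cS),\,\eta_{k+1},\,\lceil2H\rceil\bigr)\qquad(0\le k<K),\\
W&=\Lift(W_K,\eta_K,j_1).
\end{aligned}
\end{equation}

\begin{theorem}[Linear SPR Convergence in Sweeps]
\label{thm:main}
Consider the reverse-KL problem on any finite MDP, with any $\beta>0$ and any positive $\rho_E$. For every $K\ge0$, method \eqref{eq:algorithm} computes $(r_W,\pi_W)$ in at most $1501RK+j_0+j_1+1$ sweeps. The policy $\pi_W$ is exactly soft-optimal for $r_W$, and
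\[
\SPR(r_W,\pi_W)\le5\beta H\log^2(33Hn)\,2^{-K}.
\]
In particular, the number of sweeps needed for a residual $\xi\in(0,\beta]$ is
\[
O\Bigl(HL\log\frac{\beta HL}\xi+H\log\log\frac e{\rho_{\min}}\Bigr).
\]
\end{theorem}

By \eqref{eq:closed}, each sweep is accompanied by $O(n|\cA|)$ elementary operations. The total work is therefore nearly linear in $H$ times the number of nonzero entries of $P$.

For other divergences we assume a bound on the optimal density ratio. For reverse KL, the optimal reward is $r^\star=\beta\log(\rho_E/\rho^\star)$, so the assumption reads $\norm{r^\star}_\infty\le\beta\Lambda$.

\begin{assumption}[Bounded Optimal Ratio]
\label{ass:ratio}
The function $f$ is convex and $C^2$ on $(0,\infty)$, is extended to $0$ by its possibly infinite limit, and has $f(1)=f'(1)=0$. Numbers $\Lambda,\kappa\ge1$ are known such that a maximiser $\rho^\star$ satisfies $\norm{\log(\rho^\star/\rho_E)}_\infty\le\Lambda$, and $1\le xf''(x)\le\kappa$ whenever $|\log x|\le\Lambda+1$.
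\end{assumption}

When $f''>0$, the lower bound $1$ is a normalisation, since a constant factor can be moved from $f$ into $\beta$. The forward KL, Jensen--Shannon, Hellinger and $\chi^2$ divergences then all have $\kappa\le e^{2\Lambda+2}$.

\begin{theorem}[Bounded Ratios \& $f$-Divergences]
\label{thm:f}
Suppose that Assumption~\ref{ass:ratio} holds in place of Assumption~\ref{ass:curv}. Let $R=\lceil2\kappa\Lambda H\rceil$ and $\mathcal W=\{V:\norm{V-\bar W}_\infty\le\kappa\Lambda H\}$. Set $W_0=\bar W$ and
\[
W_{k+1}=\Phase\bigl(W_k,R,(\mathcal W-W_k)/R\bigr).
\]
In these computations, replace $f$ by its $C^2$ extension $\tilde f$ from $[e^{-\Lambda-1},e^{\Lambda+1}]$ for which $x\tilde f''(x)$ is constant on each side of that interval. If $4^K\ge32\kappa\Lambda He^\Lambda/\rho_{\min}$, then after $1500RK+1$ sweeps the residual for the original $f$ satisfies
\[
\SPR(r_{W_K},\pi_{W_K})\le13\beta\kappa^2\Lambda H\,4^{-K}.
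\]
\end{theorem}

We finish with a lower bound. It uses the resisting-oracle technique of \citet{nemirovski1983} on a layered MDP. Chain constructions are known to give lower bounds for planning methods whose iterates stay in a linear span \citep{goyal2023}. Here the queries are unrestricted.

\begin{theorem}[Sweep Lower Bound]
\label{thm:lower}
Fix $\beta>0$, $\gamma\in(0,1)$ and an integer $T\ge1$. For every deterministic method that uses at most $T$ sweeps, there is a reverse-KL instance on which its output policy $\pi$ satisfies
\[
\cJ(\rho^\star)-\cJ(\rho_\pi)\ge\frac{\beta^2}{4096(1+\beta)^3}\,\gamma^{4T+2}.
\]
The instance has two actions, $O(T^3)$ states, $\norm{r^\star}_\infty\le\beta$ and $\rho_{\min}\ge\gamma^{2T+1}/(16T^2H)$.
\end{theorem}

\begin{corollary}[Optimal Complexity]
\label{cor:tight}
Fix $\beta>0$. Let $\gamma\ge1/2$ and $\xi\le\min\{1-\gamma,\xi_0(\beta)\}$, where $\xi_0(\beta)>0$ is sufficiently small. Consider reverse-KL instances with $\norm{r^\star}_\infty\le\beta$ and $\rho_{\min}\ge\xi^4$. The deterministic worst-case number of sweeps needed for $\SPR\le\xi$ on this class is $\Theta(H\log(1/\xi))$.
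\end{corollary}

\section{Discussion \& Limitations}
\label{sec:discussion}
Reverse-KL IRL can be solved to any accuracy at nearly the cost of value iteration for one fixed reward. Theorem~\ref{thm:main} removes the constant in \eqref{eq:old}, the assumptions behind it and the inner RL problem. Theorem~\ref{thm:f} covers smooth $f$-divergences when the optimal density ratio is bounded.

These guarantees concern our modified update, and Proposition~\ref{prop:nested} explains why we modify it. We use tabular potentials and exact access to $\rho_E$ and to sweeps, so sampling error and function approximation are not covered. The constants are not optimised, and we report no experiments. Without a reward bound, a factor $\log(2n)$ separates our rate from the lower bound. The lower bound applies to deterministic methods that access $P$ through sweeps, and says nothing about randomised methods or those that read its entries.

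\appendix

\section{Section \ref{sec:background} Details}
We record the standard inequalities that we need, with proofs. The upper bound in Fact~\ref{fact:hel} is of the type used by \citet{birge1998}. Fact~\ref{fact:chain} appears in the proof of the Policy-MD theorem of \citet{diwan2026b}, who build on \citet{akrour2018}.

\begin{fact}[Young Inequalities]
\label{fact:young}
(a) If $x\ge0$, $y>0$ and $\norm z_\infty\le1$, then $\ip{x-y}z\le\KL(x\|y)+\ip y{z^2}$.
(b) If $\ell\in\R$ and $z<1$, then $z\ell\le\ell+e^{-\ell}-1+z^2$.
\end{fact}
\begin{proof}
(a) The maximum of $\ip{x-y}z-\KL(x\|y)$ over $x$ is $\ip y{e^z-1-z}\le\ip y{z^2}$.
(b) The maximum of $(z-1)\ell-e^{-\ell}+1$ over $\ell$ is $(1-z)\log(1-z)+z\le z^2$.
\end{proof}

\begin{fact}[KL \& Hellinger]
\label{fact:hel}
Entrywise, $x\le2y+2(\sqrt x-\sqrt y)^2$. Also $\Hel(x,y)\le\KL(x\|y)$. If $x\le My$ with $M\ge1$, then $\KL(x\|y)\le(2+\log M)\Hel(x,y)$.
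\end{fact}
\begin{proof}
The first claim follows by squaring $\sqrt x=\sqrt y+(\sqrt x-\sqrt y)$. For the others, put $t=\sqrt{x_i/y_i}$ and $k(t)=2t^2\log t-t^2+1$, so that the $i$th term of the KL divergence is $y_ik(t)$. From $\log t\ge1-1/t$ we get $k(t)\ge(t-1)^2$.

For $t\ge1$, the function $(2+2\log t)(t-1)^2-k(t)$ vanishes at $1$. Its derivative is $6t-8+2/t-4\log t\ge2t-4+2/t\ge0$. For $0<t\le1$ and $u=1/t$, we have $(2(t-1)^2-k(t))/t^2=3-4u+u^2+2\log u$. This vanishes at $u=1$ and is nondecreasing in $u$. The case $t=0$ follows by continuity.
\end{proof}

\begin{fact}[Chain Rule]
\label{fact:chain}
For $\rho\ge0$ and $\rho'>0$, we have $\KL(\rho\|\rho')=\KL(d_\rho\|d_{\rho'})+D_h(\rho,\rho')$. If both lie in $\varrho$, then $\KL(\rho\|\rho')\le HD_h(\rho,\rho')$ and $\KL(d_\rho\|d_{\rho'})\le(H-1)D_h(\rho,\rho')$.
\end{fact}
\begin{proof}
The identity follows from $\rho=d_\rho\pi_\rho$. On $\varrho$ we have $d_\rho=(1-\gamma)\mu_0+\gamma P^\top\rho$. Joint convexity and data processing give $\KL(d_\rho\|d_{\rho'})\le\gamma\KL(\rho\|\rho')$. Substitute this into the identity.
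\end{proof}

\section{Section \ref{sec:reward} Proofs}
\begin{proof}[\textbf{Proof of Proposition~\ref{prop:potentials}}]
On $\rho\ge0$, the function $F$ is the sum of $\KL(\rho\|\rho_E)$ and a continuous convex function that is at least $-\lambda\log|\cA|\,\norm\rho_1$. It is therefore strictly convex and superlinear, so both optimisers exist and are unique. From a point with a zero entry, the directional derivative of $F$ towards the positive point $\rho_E\in\varrho$ is $-\infty$. Both optimisers are thus positive. Their optimality conditions are $\nabla F(\rho[y])=y$ and $\nabla F(\rho^\star)=-BV^\star$ for some multiplier $V^\star$.

Since $\hat\rho_W$ attains the maximum in $g(W)$ and $\nabla F(\hat\rho_W)=-BW$, we have
\begin{equation}
\label{eq:identity}
D_F(\rho,\hat\rho_W)=F(\rho)+\ip W{c(\rho)}+g(W)\qquad\text{for all }\rho\ge0 .
\end{equation}
Adding $\ip Z{c(\rho)}$ and minimising proves (i). Taking $\rho=\rho^\star$ proves (ii). Taking $\rho=\rho_{\pi_W}$ gives $\bar\cE(W)=D_F(\rho_{\pi_W},\hat\rho_W)$. These two vectors have the same policy, so \eqref{eq:sandwich} and Fact~\ref{fact:chain} give the upper bound in (iv). The lower bound is $F(\rho^\star)\le F(\rho_{\pi_W})$.

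For (iii), the equation $\nabla F(\hat\rho_W)=-BW$ reads $r_W=\log\pi_W+\beta BW$. For $\rho\in\varrho$ it follows that
\[
\ip{r_W}\rho-h(\rho)=\beta\ip bW-D_h(\rho,\hat\rho_W).
\]
Hence $\pi_W$ is soft-optimal, and the first maximum in $\cG(r_W)$ is $\beta\ip bW$. The concave function in the second maximum is stationary at $\hat\rho_W$, by the definition of $r_W$. Therefore
\[
\cG(r_W)\le\beta\ip bW-\ip{r_W}{\hat\rho_W}-\beta I_f(\hat\rho_W)
=-\beta F(\hat\rho_W)-\beta\ip W{c(\hat\rho_W)}=\beta g(W).
\]
Together with $\cJ=-\beta F$, this proves (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:growth}}]
For any potential $V$,
\[
B(V-V^\star)=\nabla F(\rho^\star)-\nabla F(\hat\rho_V)
=\lambda\log\frac{\pi^\star}{\pi_V}+f'\Bigl(\frac{\rho^\star}{\rho_E}\Bigr)-f'\Bigl(\frac{\hat\rho_V}{\rho_E}\Bigr).
\]
Let $z\in\R^\cS$ satisfy $\kappa\norm z_\infty<1$. Multiply by $\rho^\star(s,a)z(s)$ and sum over $(s,a)$. The first term contributes
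\[
\lambda\sum_s d^\star(s)z(s)\KL\bigl(\pi^\star(\cdot|s)\|\pi_V(\cdot|s)\bigr)\le\lambda D_h(\rho^\star,\hat\rho_V).
\]
Put $\ell=\log(\rho^\star/\hat\rho_V)$. By Assumption~\ref{ass:curv}, the difference of the two $f'$ terms is at most $\kappa|\ell|$ in absolute value. Fact~\ref{fact:young}(b) gives $\kappa|z||\ell|\le\ell+e^{-\ell}-1+\kappa^2z^2$. Moreover $\ip{\rho^\star}{\ell+e^{-\ell}-1}=\KL(\rho^\star\|\hat\rho_V)$. By \eqref{eq:sandwich} and Proposition~\ref{prop:potentials}(ii),
\begin{equation}
\label{eq:test}
\sum_{s,a}\rho^\star(s,a)\,z(s)\,\bigl(B(V-V^\star)\bigr)(s,a)\le\cE(V)+\kappa^2\ip{d^\star}{z^2}.
\end{equation}

Let $Z=W-U$, $S=\ip{d^\star}{Z^2}$, $\Gamma=\cE(W)+\cE(U)$ and $z=Z/(8\kappa R)$. Adding \eqref{eq:test} for $(W,z)$ and for $(U,-z)$ gives
\[
\frac1{8\kappa R}\sum_{s,a}\rho^\star(s,a)Z(s)(BZ)(s,a)\le\Gamma+\frac S{32R^2}.
\]
We bound the sum from below as in the analysis of temporal-difference learning \citep{tsitsiklis1997}. The flow equation gives $\gamma P^\top\rho^\star\le d^\star$. Since $Z(s)Z(s')\le(Z(s)^2+Z(s')^2)/2$,
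\[
\sum_{s,a}\rho^\star(s,a)Z(s)(BZ)(s,a)\ge S-\frac\gamma2S-\frac12\ip{\gamma P^\top\rho^\star}{Z^2}\ge\frac S{2H}.
\]
As $\kappa H\le R$, we obtain $S/(16R^2)\le\Gamma+S/(32R^2)$, that is, $S\le32R^2\Gamma$.

Finally, $C^\top\rho^\star\le2d^\star$ and $C(Z^2)\le2R^2$. Fact~\ref{fact:hel} and \eqref{eq:sandwich} now give
\[
\norm Z_{\hat\rho_W}^2\le2\norm Z_{\rho^\star}^2+4R^2\Hel(\rho^\star,\hat\rho_W)\le4S+4R^2\cE(W)\le132R^2\Gamma.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:phase}}]
We have $W^+-W=\frac{750}{801}R\cdot\frac1N\sum_{t=1}^Nv_t$. This lies in $R\cV$ because $\cV$ is convex and contains $0$.

Put $\rho_0=\hat\rho_W$ and $X_{-1}=v_{-1}=0$, so that \eqref{eq:rho-step} also holds for $t=0$. Write $D(\rho)=D_F(\rho,\rho_0)$. For $0\le t\le N$, define
\begin{align*}
\Psi_t(\rho,v)&=A_tD(\rho)+\ip{X_t}{c(\rho)}-\ip{p_t}v+\tfrac12\norm v_\rho^2,\\
\phi_t&=\Psi_t(\rho_t,v_t)-\tfrac14\norm{v_t-v_{t-1}}_{\rho_t}^2 .
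\end{align*}

\emph{Step 1: approximate minimality.} We claim that
\begin{equation}
\label{eq:claim}
\Psi_t(\rho,v)\ge\phi_t+\tfrac14\norm{v-v_t}_\rho^2\qquad\text{for all }\rho\ge0,\ v\in\cV .
\end{equation}
Let $u=v_t-v_{t-1}$ and $w=v-v_t$. By \eqref{eq:rho-step}, $A_t\nabla D(\rho_t)=-B(X_t-u)-\frac12C(v_{t-1}^2)$. Expanding $D$ around $\rho_t$ gives
\[
\Psi_t(\rho,v)-\Psi_t(\rho_t,v)=A_tD_F(\rho,\rho_t)+\ip{\rho-\rho_t}{Bu+\tfrac12C(v^2-v_{t-1}^2)} .
\]
The vector $v_t$ minimises the quadratic $\Psi_t(\rho_t,\cdot)$ on $\cV$, so
\[
\Psi_t(\rho_t,v)-\Psi_t(\rho_t,v_t)\ge\tfrac12\norm w_{\rho_t}^2 .
\]
Also $\norm w_\rho^2=\norm w_{\rho_t}^2+\ip{\rho-\rho_t}{C(w^2)}$. Combining these three relations with \eqref{eq:sandwich},
\begin{equation}
\label{eq:remainder}
\Psi_t(\rho,v)-\phi_t-\tfrac14\norm w_\rho^2\ge A_t\KL(\rho\|\rho_t)+\ip{\rho-\rho_t}y+\tfrac14\bigl(\norm u_{\rho_t}^2+\norm w_{\rho_t}^2\bigr),
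\end{equation}
where $y=Bu+\frac12C(v^2-v_{t-1}^2)-\frac14C(w^2)$.

Because $\cV\subseteq[-1,1]^\cS$, we have $\frac12|v^2-v_{t-1}^2|\le|u|+|w|$ and $\frac14w^2\le\frac12|w|$. The matrix $C$ is nonnegative with row sums at most $2$, and $|Bu|\le C|u|$. With Cauchy--Schwarz, this gives
\[
|y|\le C\bigl(2|u|+\tfrac32|w|\bigr)\le14,\qquad
y^2\le2C\bigl((2|u|+\tfrac32|w|)^2\bigr)\le\tfrac{25}2\,C(u^2+w^2).
\]
Since $A_t\ge50$, Fact~\ref{fact:young}(a) applies with $z=-y/A_t$ and yields
\[
A_t\KL(\rho\|\rho_t)+\ip{\rho-\rho_t}y\ge-\frac{\ip{\rho_t}{y^2}}{A_t}\ge-\tfrac14\bigl(\norm u_{\rho_t}^2+\norm w_{\rho_t}^2\bigr).
\]
The right side of \eqref{eq:remainder} is thus nonnegative, which proves \eqref{eq:claim}.

\emph{Step 2: telescoping.} By \eqref{eq:v-step},
\[
\Psi_{t+1}(\rho,v)-\Psi_t(\rho,v)=D(\rho)/R+\ip{v_{t+1}}{c(\rho)}-\ip{c(\rho_{t+1})}v .
\]
At $(\rho_{t+1},v_{t+1})$ the last two terms cancel. Applying \eqref{eq:claim} at this point gives $\phi_{t+1}\ge\phi_t+D(\rho_{t+1})/R$. As $\phi_0=0$, one more use of \eqref{eq:claim} gives
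\[
\Psi_N(\rho,v)\ge\frac1R\sum_{t=1}^ND(\rho_t)\qquad\text{for all }\rho\ge0,\ v\in\cV .
\]

\emph{Step 3: contraction.} Take $v=(U-W)/R$. Recall that $A_N=800$ and $p_N=\sum_{t=1}^Nc(\rho_t)$. By Proposition~\ref{prop:potentials}(i),
\begin{align*}
800D(\rho)+\ip{X_N}{c(\rho)}+\tfrac12\norm v_\rho^2
&\ge\frac1R\sum_{t=1}^N\bigl(D(\rho_t)+\ip{U-W}{c(\rho_t)}\bigr)\\
&\ge750\bigl(\cE(W)-\cE(U)\bigr).
\end{align*}
The entries of $z=\frac12C(v^2)$ lie in $[0,1]$, so Fact~\ref{fact:young}(a) gives $\frac12\norm v_\rho^2\le D(\rho)+\norm v_{\rho_0}^2$. Substitute this, and minimise over $\rho$ using Proposition~\ref{prop:potentials}(i) with $Z=X_N/801$:
\[
801\bigl(\cE(W)-\cE(W^+)\bigr)+\norm v_{\rho_0}^2\ge750\bigl(\cE(W)-\cE(U)\bigr).
\]
Lemma~\ref{lem:growth} gives $\norm v_{\rho_0}^2\le132(\cE(W)+\cE(U))$. Hence $801\,\cE(W^+)\le183\,\cE(W)+882\,\cE(U)$, which implies the theorem.
\end{proof}

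\begin{proof}[\textbf{Proof of Proposition~\ref{prop:nested}}]
From the initial state $s_0$, action $a=\pm1$ leads to an absorbing state $z_\pm$. The expert is uniform. Hence $\pi^\star$ is uniform and $\cJ(\rho^\star)=\log2$. Let $r^{(0)}(s,a)=a/2$.

Suppose that $\chi=r(z_+,a)-r(z_-,a)$ does not depend on $a$. The soft-optimal policy then has the same log-odds $\ell=r(z_\pm,1)-r(z_\pm,-1)$ at both absorbing states. Its log-odds at $s_0$ are $y=r(s_0,1)-r(s_0,-1)+\gamma H\chi$. Its occupancy satisfies
\[
\log\frac{\rho(z_\pm,1)}{\rho(z_\pm,-1)}=\ell,\qquad
\log\frac{\rho(s_0,1)}{\rho(s_0,-1)}=\log\frac{\rho(z_+,a)}{\rho(z_-,a)}=y .
\]
So \eqref{eq:functional} preserves the supposition. Since $1+\gamma H=H$ and $\ell^{(0)}=y^{(0)}=1$,
\[
\ell^{(i)}=\bigl(1-\epsilon(1+\beta)\bigr)^i,\qquad y^{(i)}=\bigl(1-\epsilon(1+\beta H)\bigr)^i .
\]
Convergence to $\pi^\star$ forces $\epsilon<2/(1+\beta H)$, and then $\ell^{(i)}\in[0,1]$. The absorbing states have total mass $\gamma$. By Pinsker's inequality, the entropy lost there is at least $\frac\gamma2\tanh^2(\ell^{(i)}/2)\ge\gamma(\ell^{(i)})^2/10$. Inserting the bound on $\epsilon$ completes the proof.
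\end{proof}

\section{Section \ref{sec:policy} Proofs}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:policy}}]
By \eqref{eq:sandwich}, $\KL(\rho^\star\|\hat\rho_W)\le\cE(W)$. The chain rule then bounds both $\KL(d^\star\|\hat d_W)$ and $D_h(\rho^\star,\rho_{\pi_W})=D_h(\rho^\star,\hat\rho_W)$ by $\cE(W)$. The occupancy $\rho_{\pi_W}$ is positive, because $\pi_W>0$ and $\rho_E>0$ shows that every state is reachable. Fact~\ref{fact:chain} gives
\[
\KL(\rho^\star\|\rho_{\pi_W})\le H\cE(W),\qquad \KL(d^\star\|d_{\pi_W})\le(H-1)\cE(W).
\]
The three Hellinger bounds follow from Fact~\ref{fact:hel} and $\Hel(x,y)\le2\Hel(d^\star,x)+2\Hel(d^\star,y)$. The last claim follows from Proposition~\ref{prop:potentials}(iv) and Fact~\ref{fact:hel}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:lift}}]
(i) For reverse KL, $\ip{\nabla F(\rho)}\rho-F(\rho)=\norm\rho_1-1$. Hence
\[
g(V)=\ip bV+\norm{\hat d_V}_1-1 .
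\]
Let $Y_j=\cT_\nu^{\,j}W$. Since $\nu\ge\hat d_W$, \eqref{eq:bellman} gives $Y_1\le Y_0$. Monotonicity gives $Y_{j+1}\le Y_j$ for every $j$. By \eqref{eq:bellman} again, $\hat d_{Y_j}\le\nu$. Therefore
\[
g(Y_j)\le\ip bW+\norm\nu_1-1=g(W)+\eta .
\]
Taking $W=V^\star$ and letting $j\to\infty$ gives $\cE(U_\eta)\le\eta$.

(ii) We have $\Hel(d^\star,\hat d_W)\le\KL(d^\star\|\hat d_W)\le\cE(W)\le16\eta$. By Fact~\ref{fact:hel},
\[
\hat d_W+\eta/n\le2d^\star+33\eta\le33n\,(d^\star+\eta/n).
\]
The same holds with $\hat d_W$ and $d^\star$ exchanged. Now apply the last inequality in \eqref{eq:bellman}.
\end{proof}

\section{Section \ref{sec:convergence} Proofs}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We use $\gamma^j\le e^{-j/H}$ repeatedly. We show by induction that
\begin{equation}
\label{eq:invariant}
\cE(W_k)\le16\eta_k,\qquad\norm{W_k-U_{\eta_k}}_\infty\le R .
\end{equation}

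\emph{Initialisation.} For every state $s$,
\[
(\cT_{\nu_0}\bar W-\bar W)(s)=\tau\log\sum_a\rho_E(s,a)^{1/\tau}-\lambda\log|\cA|+\log n
\in\bigl[\log(n|\cA|\rho_{\min}),\ \log(n|\cA|)\bigr].
\]
Since $\rho_{\min}\le1/(n|\cA|)$, this residual is at most $\log(1/\rho_{\min})$ in absolute value. After $j_0$ contractions it is at most $1$. By \eqref{eq:bellman}, $1/(en)\le\hat d_{W_0}\le e/n$. Proposition~\ref{prop:potentials}(iv) then gives
\[
\cE(W_0)\le\log(en)-1+e\le L=16\eta_0 .
\]
As $1/5\le\eta_0\le n$, the entries of $d^\star+\eta_0/n$ lie in $[1/(5n),2]$. They are thus within a factor $33n$ of those of $\hat d_{W_0}$. By \eqref{eq:bellman}, $\norm{W_0-U_{\eta_0}}_\infty\le HL\le R$.

\emph{Induction step.} Let $W^+=\Phase(W_k,R,[-1,1]^\cS)$ and $\nu=\hat d_{W^+}+\eta_{k+1}/n$. Theorem~\ref{thm:phase} with $U=U_{\eta_k}$ and Lemma~\ref{lem:lift}(i) give
\[
\cE(W^+)\le4\eta_k+2\eta_k=12\eta_{k+1},\qquad\cE(W_{k+1})\le13\eta_{k+1}.
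\]
Lemma~\ref{lem:lift}(ii) gives $\norm{V_\nu-U_{\eta_{k+1}}}_\infty\le R/2$. By \eqref{eq:bellman}, $\norm{U_{\eta_k}-U_{\eta_{k+1}}}_\infty\le H\log2\le R/2$. The triangle inequality through $W_k$, $U_{\eta_k}$ and $U_{\eta_{k+1}}$ yields $\norm{W^+-V_\nu}_\infty\le3R$. The lift contracts this distance by a factor $e^{-2}$ or better, so
\[
\norm{W_{k+1}-U_{\eta_{k+1}}}_\infty\le3e^{-2}R+R/2\le R .
\]
This proves \eqref{eq:invariant}.

\emph{Output.} Now let $\nu=\hat d_{W_K}+\eta_K/n$. By \eqref{eq:invariant} and Lemma~\ref{lem:lift}, we have $\cE(W)\le17\eta_K$ and $\norm{W_K-V_\nu}_\infty\le3R/2$. The choice of $j_1$ gives $\norm{W-V_\nu}_\infty\le1/2$, and hence $\norm{\cT_\nu W-W}_\infty\le1$. By \eqref{eq:bellman}, $\hat d_W\ge\eta_K/(en)$.

Lemma~\ref{lem:policy} gives $\Hel(d_{\pi_W},\hat d_W)\le34H\eta_K$. By Fact~\ref{fact:hel},
\[
d_{\pi_W}\le2\hat d_W+68H\eta_K\le(2+68eHn)\,\hat d_W\le187Hn\,\hat d_W .
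\]
Proposition~\ref{prop:potentials}(iii) shows that $\pi_W$ is soft-optimal for $r_W$. With Lemma~\ref{lem:policy}, it also gives
\[
\SPR(r_W,\pi_W)\le34\beta H\bigl(2+\log(187Hn)\bigr)\eta_K\le5\beta H\log^2(33Hn)\,2^{-K},
\]
where we used $2+\log(187Hn)\le2.1\log(33Hn)$.

Each of the $K$ iterations costs $1500R+\lceil2H\rceil\le1501R$ sweeps. The initialisation, the last lift and the computation of $(r_W,\pi_W)$ cost $j_0+j_1+1$ more. Finally, $\log(33Hn)=L+\log H$, so $K=O(\log(\beta HL/\xi))$ suffices for residual $\xi$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:f}}]
The function $\tilde f$ satisfies $1\le x\tilde f''(x)\le\kappa$ for all $x>0$. It extends continuously to $0$ because $|\tilde f'(x)|\le\kappa|\log x|$. It therefore satisfies Assumption~\ref{ass:curv}, and we define $F,g,\cE$ and $\bar\cE$ using $\tilde f$. The objectives for $f$ and $\tilde f$ agree near $\rho^\star$. By concavity, $\rho^\star$ is optimal for both.

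\emph{The box contains $V^\star$.} Put $\psi=f'(\rho^\star/\rho_E)$, so that $\norm\psi_\infty\le\kappa\Lambda$. The optimality condition is $\lambda\log\pi^\star+\psi=-BV^\star$. Since $\pi^\star$ is normalised,
\[
V^\star(s)=\lambda\log\sum_a\exp\bigl(\beta(\gamma PV^\star-\psi)(s,a)\bigr).
\]
The constant $\bar W$ solves the same equation with $\psi=0$. Hence $\norm{V^\star-\bar W}_\infty\le\kappa\Lambda+\gamma\norm{V^\star-\bar W}_\infty$, and so $V^\star\in\mathcal W$.

\emph{Dual error.} We have $\ip{\bar W}{c(\rho)}=\lambda\log|\cA|\,(\norm\rho_1-1)$, $-h(\rho)\le\log|\cA|\,\norm\rho_1$ and $\tilde f\ge0$. Thus $g(\bar W)\le\lambda\log|\cA|$. Convexity gives $I_f(\rho^\star)\le\ip{\rho^\star-\rho_E}\psi$. With the optimality condition,
\[
F(\rho^\star)\le-\ip b{V^\star}-\ip{\rho_E}\psi\le-\lambda\log|\cA|+2\kappa\Lambda .
\]
So $\cE(W_0)\le2\kappa\Lambda$. If $W_k\in\mathcal W$, then $(\mathcal W-W_k)/R$ is an admissible box in Definition~\ref{def:phase}. By induction, Theorem~\ref{thm:phase} with $U=V^\star$ gives $W_k\in\mathcal W$ and $\cE(W_k)\le2\kappa\Lambda4^{-k}$.

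\emph{Return to $f$.} Let $W=W_K$. The condition on $K$ gives $H\cE(W)\le\min_{s,a}\rho^\star(s,a)/16$. By Lemma~\ref{lem:policy}, the entries of $\hat\rho_W/\rho^\star$ and $\rho_{\pi_W}/\rho^\star$ lie in $[9/16,25/16]\subset(1/e,e)$. Thus $f$ and $\tilde f$ agree near every entry of $\hat\rho_W/\rho_E$ and $\rho_{\pi_W}/\rho_E$.

The proof of Proposition~\ref{prop:potentials}(iii) uses only the convexity of $f$ and its values and derivatives at these entries. It therefore gives $\SPR\le\beta\bar\cE(W)$ for the original $f$. Lemma~\ref{lem:policy} with $M=3$ bounds this by $4(2+\log3)\beta\kappa^2\Lambda H4^{-K}\le13\beta\kappa^2\Lambda H4^{-K}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
\emph{The instances.} Let $\cA=\{\pm1\}$ and $m=4T(T+1)$. The states form layers $\cS_0,\dots,\cS_{2T+1}$. Layer $\cS_0=\{s_0\}$ holds the initial state. Layer $\cS_{2T+1}=\{z_+,z_-\}$ holds two absorbing states. Every other layer has $m$ states.

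For $1\le k\le2T$ we will choose $u_k\in[-1,1]^{\cS_k}$ with zero sum, and we write $u_k(s,a)=u_k(s)$. Fix $u_0(s_0,a)=a$ and $u_{2T+1}(z_\pm)=\pm1$. For $0\le k\le2T$, set
\[
P(s'|s,a)=\frac{1+\sigma_k\,u_k(s,a)\,u_{k+1}(s')}{|\cS_{k+1}|}\qquad(s\in\cS_k,\ s'\in\cS_{k+1}).
\]
Here $\sigma_T=\sigma\in\{\pm1\}$ is a hidden sign, and every other $\sigma_k$ is $1$. The expert plays $(3/4,1/4)$ at $z_-$ and is uniform elsewhere. Its state distribution is uniform within each layer. Hence $\rho_E$ does not depend on $\sigma$ or on the vectors $u_k$, and $\rho_{\min}\ge\gamma^{2T+1}/(2mH)\ge\gamma^{2T+1}/(16T^2H)$.

\emph{Hiding the sign.} We may assume that the method makes exactly $T$ queries. Let $q_t\in\R^\cS$ be $V$ if the $t$th query is $PV$, and $\sum_a\rho(\cdot,a)$ if it is $P^\top\rho$. On receiving query $t$, choose $u_t$ and $u_{2T+1-t}$ as follows. For each of these two layers $k$, take a vertex of the nonempty polytope
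\[
\bigl\{u\in[-1,1]^{\cS_k}:\ u\perp\mathbf 1,\ u\perp q_1|_{\cS_k},\ \dots,\ u\perp q_t|_{\cS_k}\bigr\}.
\]
There are at most $T+1$ equations, so a vertex has at least $m-T-1$ entries equal to $\pm1$. Put $\alpha_k=\norm{u_k}_2^2/m$. Then
\[
\alpha=\prod_{k=1}^{2T}\alpha_k\ge1-\frac{2T(T+1)}m=\frac12 .
\]
Every vector $u_k$ chosen at step $t$ or later is orthogonal to $q_t|_{\cS_k}$. The term $\sigma_ku_ku_{k+1}^\top$ can therefore affect answer $t$ only if one of its two vectors was fixed before step $t$. In that case the other is fixed by step $t$, so the answer is determined when it is due. The vectors $u_T$ and $u_{T+1}$ are both chosen at step $T$. Thus no answer depends on $\sigma$, and neither does the output.

\emph{The objective.} For a policy $\pi$, let $x=\pi(1|s_0)-\pi(-1|s_0)$. Its state distribution at time $k\in\{1,\dots,2T+1\}$ is $\mu_k=(1+x_ku_k)/|\cS_k|$, where $x_1=x$ and $x_{k+1}=\sigma_k\alpha_kx_k$. In particular $x_{2T+1}=\sigma\alpha x$.

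Actions at states other than $s_0$ do not affect the transitions. The best policy at these states is uniform, except at $z_-$, where it attains
\[
\vartheta=\min_{p\in\Delta_\cA}\bigl\{\KL(p\|\mathrm{unif})+\beta\,\KL(p\|(\tfrac34,\tfrac14))\bigr\}.
\]
Pinsker's inequality and the choice $p=\mathrm{unif}$ give, respectively,
\[
\frac\beta{8(1+\beta)}\le\vartheta\le\frac\beta2\log\frac43 .
\]
Let $J(x)$ be the best value of $\cJ$ for a given $x$. We have $d_\pi(z_-)=\gamma^{2T+1}(1-\sigma\alpha x)/2$. By the chain rule,
\[
J(x)-J(0)=\sigma\omega x-Q(x),\qquad\omega=\tfrac12\gamma^{2T+1}\alpha\vartheta,
\]
where
\[
Q(x)=(1-\gamma)(1+\beta)\KL(\pi(\cdot|s_0)\|\mathrm{unif})+\beta\sum_{k=1}^{2T+1}w_k\KL(\mu_k\|\mathrm{unif}),
\]
and the layer masses $w_k$ sum to $\gamma$. Each divergence here is at most the corresponding $\chi^2$ divergence, which is at most $x^2$. Each is at least $\alpha^2x^2/2$, by data processing to the last layer and Pinsker's inequality. Hence
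\[
\beta\alpha^2x^2/2\le Q(x)\le(1+\beta)x^2 .
\]

\emph{The error.} Choose $\sigma$ so that the output policy has $\sigma x\le0$. Its value is then at most $J(0)$. The admissible choice $x=\sigma\omega/(2(1+\beta))$ has value at least $J(0)+\omega^2/(4(1+\beta))$. Since $\omega\ge\gamma^{2T+1}\beta/(32(1+\beta))$, the stated bound follows.

\emph{The reward bound.} The maximiser $x^\star$ satisfies $Q(x^\star)\le\omega|x^\star|$. Thus $|x^\star|\le\vartheta/(\beta\alpha)\le\log(4/3)<0.3$, and $d^\star/d_{\rho_E}\in[0.7,1.3]$. At $z_-$, the optimal policy lies between the uniform policy and the expert's policy $\pi_E$. So $\pi^\star/\pi_E\in[2/3,2]$ at every state. It follows that $\rho^\star/\rho_E\in[1/e,e]$, that is, $\norm{r^\star}_\infty\le\beta$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:tight}}]
For the upper bound, apply Theorem~\ref{thm:f} with $\kappa=\Lambda=1$. Since $H\le1/\xi$ and $\rho_{\min}\ge\xi^4$, it suffices to take $K=O(\log(1/\xi))$.

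For the lower bound, take $T=\lfloor H\log(1/\xi)/16\rfloor$ in Theorem~\ref{thm:lower}. As $\log(1/\gamma)\le2/H$, we have $\gamma^{4T+2}\ge\sqrt\xi/4$. For small $\xi$, the policy error, and hence the SPR, exceeds $\xi$. The instance has $\rho_{\min}\ge8\xi^{13/4}/\log^2(1/\xi)\ge\xi^4$ for small $\xi$, so it belongs to the class.
\end{proof}

\end{document}
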